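\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{{\mathbb R}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\sq}{\operatorname{sq}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\title{\Large Forced mass splitting in the time-discrete\\ generalized Euler equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{small}
{\bf Abstract.} Friesecke recently found a mass-splitting optimizer of the generalized Euler equations with three time steps and endpoint map $x\mapsto -x$. His problem also has Monge optimizers. We show that splitting can be unavoidable. On every time grid with at least three steps there are invertible endpoint maps, arbitrarily close to $x\mapsto -x$, for which the optimizer is unique and is not concentrated on finitely many graphs over any time. Three steps is the smallest possible number on an interval. In contrast, the map $x\mapsto -x$ itself always has an optimizer which never splits.

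\end{small}

\section{Introduction}

In Arnold's picture \cite{Ar66}, an ideal fluid travels along a geodesic of volume-preserving maps. Brenier \cite{Bre89} obtained shortest paths between given endpoints by allowing each particle to distribute its mass over many trajectories. On a finite time grid, Brenier's problem is a multi-marginal optimal transport problem with uniform marginals, and Arnold's problem is its Monge version.

Friesecke \cite{Fri26} proved that this transport problem can have a mass-splitting optimizer. His example is the reversal $g_*(x)=-x$ of an interval in three equal steps. The optimizer is the average of two optimal Monge plans, so the fluid may split but does not have to. He left open whether every optimizer in the example splits at some time.

We prove the following.
\begin{itemize}
\item \textit{Splitting can be forced on every time grid with $N\ge3$ steps.} For suitable invertible endpoint maps, uniformly as close to the reversal as we wish, the optimizer is unique. For each $n$, a whole interval of particles splits into exactly $n$ paths. At each intermediate time, almost every point is crossed by uncountably many paths. This is our main result, Theorem \ref{T:main}. It extends to cubes of any dimension.
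\item \textit{For three equal steps there is an explicit example} of a unique optimizer which splits at every time. Its endpoint map permutes or reflects ten unit intervals (Proposition \ref{P:ex}).
\item \textit{The reversal itself never forces splitting.} It permits splitting exactly when all steps are shorter than half the total time, and it always has an optimizer which splits at no time (Theorem \ref{T:rev}). Friesecke's question thus has a negative answer for the reversal, and a positive answer after an arbitrarily small perturbation.
\end{itemize}
In the last section we show that, on an interval, neither two time steps nor a piecewise smooth increasing endpoint map can force a particle to split.

\section{The time-discrete Euler equations}

\subsection{Formulation as optimal transport}

Let $\Omega$ be a compact interval with Lebesgue measure $\lambda$, which we do not normalize. Let $g_*:\Omega\to\Omega$ be measure-preserving. Invertibility of such maps is understood up to null sets. Fix times $0=t_0<\dots<t_N=T$ and put $h_i=t_i-t_{i-1}$. A path is a vector $\omega=(\omega_0,\dots,\omega_N)$, and $\pi_i(\omega)=\omega_i$. The problem, which goes back to \cite{Bre93}, is
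\begin{equation}\label{P}
\min_{\gamma\ge0}\int\sum_{i=1}^N\frac{|\omega_i-\omega_{i-1}|^2}{h_i}\,d\gamma
\quad\text{subject to}\quad
\begin{array}{l}\pi_{i\sharp}\gamma=\lambda\quad(0\le i\le N),\\
(\pi_0,\pi_N)_\sharp\gamma=(id,g_*)_\sharp\lambda.\end{array}
\end{equation}

\subsection{Pressure and minimal paths}

We verify optimality by a discrete version of Brenier's pressure argument \cite{Bre89}. Given continuous functions $\phi_1,\dots,\phi_{N-1}$ on $\R$, let
\[
H(\omega)=\sum_{i=1}^{N-1}\phi_i(\omega_i)-\sum_{i=1}^N\frac{\omega_{i-1}\omega_i}{h_i}.
\]
A path is \emph{minimal} if it minimizes $H$ among the paths in $\R^{N+1}$ with the same endpoints. It is \emph{strictly minimal} if it is the only minimizer.

\begin{lemma}\label{L:cal}
Suppose some admissible plan is concentrated on minimal paths. Then the optimizers of \eqref{P} are exactly the admissible plans concentrated on minimal paths.
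\end{lemma}

\noindent{\bf Proof.} On admissible plans the cost equals $2\int H\,d\gamma$ plus a constant. Let $\underline H(x)$ be the infimum of $H$ over paths from $x$ to $g_*(x)$. Then $\int H\,d\gamma\ge\int\underline H\,d\lambda$, with equality exactly when $\gamma$ is concentrated on minimal paths. \qed
\medskip

The critical points of $H$ solve the discrete Euler equation
\begin{equation}\label{EL}
\frac{\omega_{i-1}}{h_i}+\frac{\omega_{i+1}}{h_{i+1}}=\phi_i'(\omega_i)\qquad(1\le i\le N-1).
\end{equation}
The pressure impulse at time $t_i$ is $\frac12(h_i^{-1}+h_{i+1}^{-1})x^2-\phi_i(x)$. If $\omega$ solves \eqref{EL} and $d_0=d_N=0$, then
\begin{equation}\label{inc}
\begin{split}
H(\omega+d)-H(\omega)&=\sum_{i=1}^{N-1}D_i-\sum_{i=2}^{N-1}\frac{d_{i-1}d_i}{h_i},\\
D_i&:=\phi_i(\omega_i+d_i)-\phi_i(\omega_i)-\phi_i'(\omega_i)d_i.
\end{split}
\end{equation}
To determine the sign we use Jacobi's classical identity, which is checked by expanding the squares. If $u_1,\dots,u_{N-1}>0$, $u_0=u_N=0$ and $s_iu_i=u_{i-1}/h_i+u_{i+1}/h_{i+1}$, then
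\begin{equation}\label{Jac}
\frac12\sum_{i=1}^{N-1}s_id_i^2-\sum_{i=2}^{N-1}\frac{d_{i-1}d_i}{h_i}
=\frac12\sum_{i=2}^{N-1}\frac{u_{i-1}u_i}{h_i}\Bigl(\frac{d_i}{u_i}-\frac{d_{i-1}}{u_{i-1}}\Bigr)^2 .
\end{equation}

\section{Possible and forced mass splitting}

\subsection{Terminology}

Write $\gamma_{i,x}$ for the conditional law of the path given $\omega_i=x$. As in \cite{Fri26}, a plan is \emph{of Monge form at $t_i$} if $\gamma_{i,x}$ is a Dirac mass for almost every $x$, and \emph{mass-splitting at $t_i$} otherwise. It is \emph{everywhere mass-splitting} if it splits at all $t_i$. We say that splitting is \emph{forced} if every optimizer splits.

For invertible $g_*$, restricting \eqref{P} to plans of Monge form does not change the infimum. This is the usual approximation argument (cf.\ \cite{Pr07}). Regard $(\omega_0,\omega_N)$ as one variable and cut each factor into small cells. Subdivide these according to the masses which $\gamma$ gives to products of cells, and match corresponding pieces by measure isomorphisms. Forced splitting therefore means that the Monge problem has no solution.

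\subsection{Previous results}

In continuous time, the reversal of an interval has a unique optimizer, and it splits \cite{Bre89,BFS09}. The reversal of the disc has many optimizers, some of them deterministic; see Bernot, Figalli and Santambrogio \cite{BFS09} and Gw\'o\'zd\'z \cite{Gw26}.

In discrete time, Pass and Vargas-Jim\'enez \cite{PV21} found non-Monge optimizers for the Euler cost when the marginals may be chosen freely. For uniform marginals, Friesecke \cite{Fri26} gave the example described above. He also proved forced splitting when $\Omega$ is replaced by three points.

More is known for other costs. Moameni and Pass \cite{MP17} constructed unique optimizers concentrated on two graphs. Non-existence of Monge solutions was shown by Friesecke \cite{Fri19} for a Frenkel--Kontorova cost, by Gerolin, Kausamo and Rajala \cite{GKR19} for the repulsive harmonic cost, and in the recent preprint \cite{OAI26} for the Coulomb cost. These constructions choose the cost or the marginals, whereas in \eqref{P} only $g_*$ is free.

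For three equal steps, the substitution $\omega_1\mapsto-\omega_1$ turns the reversal into the repulsive harmonic problem. In that case a non-splitting optimizer can be read off from the ternary digit map of Di Marino, Gerolin and Nenna \cite{DGN17}. General grids need a different argument.

\section{What can force the mass to split? An explicit example}

\begin{proposition}\label{P:ex}
Let $\Omega=[-5,5]$, $N=3$ and $t_i=i$. Let $g_*$ be the odd involution given by
\[
g_*(x)=\begin{cases}x&\text{on }(0,1)\cup(3,4),\\ -x&\text{on }(1,2),\\ x-7&\text{on }(2,3)\cup(4,5).\end{cases}
\]
Then \eqref{P} has a unique optimizer, and it is everywhere mass-splitting. It consists of the following paths, $0<s<1$, together with their negatives, which have the same weights:
\[
\begin{array}{llc@{\qquad}llc}
{\rm A}:&(s,\,2+s,\,2+s,\,s)&ds&{\rm B}:&(3+s,\,4+s,\,4+s,\,3+s)&ds\\
{\rm C}:&(s-3,\,2s,\,3+s,\,4+s)&ds&{\rm D}:&(4+s,\,3+s,\,2s,\,s-3)&ds\\
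{\rm E}:&(2-s,\,1+s,\,2s-1,\,s-2)&\frac12ds&{\rm F}:&(2-s,\,1-2s,\,-1-s,\,s-2)&\frac12ds.
\end{array}
\]
\end{proposition}

\noindent{\bf Proof.} 1. All these paths satisfy $\omega_3=g_*(\omega_0)$. The values $|\omega_0|$ cover the five unit intervals of $(0,5)$ with density one, using in turn A, E and F together, C, B, and D. The values $|\omega_1|$ cover $(2,5)$ with density one, using A, D and B. On $(0,2)$ the family C contributes density $\frac12$, and so do E and F together. The plan is invariant under a change of sign and under time reversal, so it is admissible. It splits at $t_0,t_3$ over $1<|x|<2$, and at $t_1,t_2$ over $|x|<2$.

2. Let $\phi_1'=\phi_2'$ be the continuous odd function which equals $y$, $2y-2$, $3y-5$, $2y-1$ on $[0,2]$, $[2,3]$, $[3,4]$, $[4,\infty)$ respectively. All listed paths solve \eqref{EL}. The slopes are at least $1$, and exceed $1$ outside $[-2,2]$. Hence $D_i\ge d_i^2/2$, strictly so if $|\omega_i|>2$ and $d_i\neq0$. By \eqref{inc},
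\[
H(\omega+d)-H(\omega)\ge\tfrac12(d_1-d_2)^2 .
\]
Thus all listed paths are minimal, and those in $\pm$A, \dots, $\pm$D are strictly minimal. By Lemma \ref{L:cal} the plan is optimal, and every optimizer agrees with it outside $\{1<|\omega_0|<2\}$.

3. The remaining part of any optimizer has marginals $\frac12\lambda|_{[-2,2]}$ at $t_1$ and $t_2$, and satisfies $\omega_2=\omega_1-\omega_0$ by \eqref{EL}. Put $W(y)=3(|y|-1)_+^2-y^2$. For $1<x<2$, the function $y\mapsto W(y)+W(y-x)$ on $[x-2,2]$ is symmetric about $x/2$. Its derivative is $2x-4y$ on $[x/2,1]$ and $2(y+x-3)$ on $[1,2]$. Its minimizers are therefore $y=3-x$ and $y=2x-3$, which give E and F. The case $-2<x<-1$ is symmetric.

The integral of $W(\omega_1)+W(\omega_2)$ is fixed by the marginals. So the remaining part must be concentrated on $\pm$E and $\pm$F. Among these paths, $|\omega_1|>1$ occurs only on $\pm$E and $|\omega_2|>1$ only on $\pm$F, and that coordinate identifies the path. The marginals thus determine the weights. \qed
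\medskip

The mechanism has two parts.
\begin{itemize}
\item \textit{The pressure leaves most particles exactly one path.}
\item \textit{These particles occupy so much space that the others can fill the rest in only one way, and this way splits.}
\end{itemize}
The same mechanism will prove the main theorem.

\section{The reversal on an arbitrary time grid}

\begin{theorem}\label{T:rev}
Let $\Omega=[-1,1]$, $g_*(x)=-x$ and $N\ge3$.\\
{\rm a)} If $\max h_i<T/2$, there is an optimizer whose conditional laws are non-atomic at all times. There is also an optimizer which is of Monge form at all times.\\
{\rm b)} If $\max h_i\ge T/2$, the optimizer is unique: each particle jumps from $x$ to $-x$ during the longest step and rests otherwise.
\end{theorem}

The proof uses two tools which we need again later. The first adapts the trigonometric paths of \cite{Bre89,Fri26} to unequal steps.

\begin{lemma}\label{L:ang}
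Let $0<\Theta<\pi$, or let $\Theta=\pi$ and $\max h_i<T/2$. There are angles $0=\theta_0<\dots<\theta_N=\Theta$ and numbers $b_i$ such that the linear forms $\ell_i(z)=e_i\cdot z$ on $\R^2$, with $e_i=(\cos\theta_i,\sin\theta_i)$, satisfy
\begin{equation}\label{harm}
\ell_{i-1}/h_i+\ell_{i+1}/h_{i+1}=b_i\ell_i\qquad(1\le i\le N-1).
\end{equation}
\end{lemma}

\noindent{\bf Proof.} Write $\alpha_i=\theta_i-\theta_{i-1}$. The vector $e_{i-1}/h_i+e_{i+1}/h_{i+1}$ is parallel to $e_i$ provided $(\sin\alpha_i)/h_i$ is independent of $i$. Let $h_m$ be a longest step. For $\alpha\in[0,\pi]$ put $\alpha_m=\alpha$ and $\alpha_i=\arcsin(h_ih_m^{-1}\sin\alpha)$ for $i\ne m$. The sum of the $\alpha_i$ is continuous in $\alpha$, equals $0$ at $0$, and equals $\pi$ at $\pi$. If $h_m<T/2$, its derivative at $\pi$ is $1-(T-h_m)/h_m<0$. In either case it takes the value $\Theta$ at some $\alpha\in(0,\pi)$. \qed
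\medskip

We write $\ell=(\ell_0,\dots,\ell_N)$. Brenier's density $\beta(z)=\pi^{-1}(1-|z|^2)^{-1/2}$ on the unit disc has integral $1$ along every chord. Hence $\ell_{i\sharp}\beta=\lambda$ for all $i$.

The second tool turns diffuse plans into Monge plans without changing the marginals. Call a finite, compactly supported measure on $\R^I$, with $I$ finite, a \emph{sheet} if it is absolutely continuous on an affine two-dimensional plane which is parametrized by any two of the coordinates.

\begin{lemma}\label{L:pur}
Let $\gamma$ be a finite sum of sheets and let $\emptyset\ne J\subset I$. There is a measure on $\supp\gamma$, with the same marginals as $\gamma$, which is of Monge form at every $j\in J$ and has non-atomic conditional laws at every $i\notin J$.
\end{lemma}

For two coordinates, results of this kind go back to Sudakov \cite{Su79}. Our proof combines the Baire category method with the alternating sums of translates used in tomography; see Gutmann, Kemperman, Reeds and Shepp \cite{GKRS91}.
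\medskip

\noindent{\bf Proof.} Normalize $\gamma$ to mass one and denote its marginals by $\mu_i$. Attach a label $\xi\in[0,1]$ to the paths. Let $\mathcal X$ be the disjoint union of the planes, multiplied by $[0,1]$, with Lebesgue measure. Let $\mathcal F$ be the set of probability measures on $\supp\gamma\times[0,1]$ which have a density $F$ on $\mathcal X$, under which each $\omega_i$ has law $\mu_i$, and under which $(\omega_i,\xi)$ has law $\mu_i\otimes d\xi$ for $i\notin J$. This set contains $\gamma\otimes d\xi$. Its weak closure $\overline{\mathcal F}$ is compact and metrizable, and its elements obey the same conditions on the laws.

Fix $j\in J$ and a continuous function $\varphi(\omega,\xi)$ with values in $[0,1]$. The mean conditional variance
\[
\mathcal V(\Gamma)=\inf_{\psi\in C(\R)}\int(\varphi-\psi(\omega_j))^2\,d\Gamma
\]
is upper semicontinuous on $\overline{\mathcal F}$. We claim that each $F\in\mathcal F$ is the weak limit, as $\eta\to0$, of elements $F+G_\eta\in\mathcal F$ with
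\begin{equation}\label{gain}
\lim_{\eta\to0}\mathcal V(F+G_\eta)\le\mathcal V(F)-\mathcal V(F)^2 .
\end{equation}

For $i\ne j$, let $\tau_i$ be the translation on each plane which fixes $\omega_i$ and $\xi$ and increases $\omega_j$ by $\eta$. For $S\subset I\setminus\{j\}$ put $\tau_S=\prod_{i\in S}\tau_i$. The functions $F_\eta=\min_SF\circ\tau_S$ converge to $F$ in $L^1$. Let $\bar\varphi$ and $\bar\varphi_\eta$ be the conditional means of $\varphi$ given $\omega_j$, under $F$ and $F_\eta$ respectively. Set
\[
k=(\varphi-\bar\varphi)F,\qquad k_\eta=(\varphi-\bar\varphi_\eta)F_\eta .
\]
Both have zero $\omega_j$-marginal, and $|k_\eta|\le F_\eta$. Moreover $k_\eta\to k$ in $L^1$, because
\[
\int|\bar\varphi_\eta-\bar\varphi|F_\eta=\bigl\|\pi_{j\sharp}\bigl((\varphi-\bar\varphi)(F_\eta-F)\bigr)\bigr\|_1\le\|F_\eta-F\|_1 .
\]
With $\sq(t)=(-1)^{\lfloor t\rfloor}$, define
\[
G_\eta=\frac{\sq(\omega_j/\eta)}{2^{|I|-1}}\sum_Sk_\eta\circ\tau_S^{-1}
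=\frac1{2^{|I|-1}}\sum_S(-1)^{|S|}\bigl(\sq(\omega_j/\eta)k_\eta\bigr)\circ\tau_S^{-1}.
\]
The first expression shows that $|G_\eta|\le F$ and that the $\omega_j$-marginal of $G_\eta$ vanishes. Pairing $S$ with $S\cup\{i\}$ in the second shows that its $(\omega_i,\xi)$-marginal vanishes for $i\neq j$. So $F+G_\eta\in\mathcal F$.

Next, $G_\eta-\sq(\omega_j/\eta)k\to0$ in $L^1$, and hence $G_\eta\rightharpoonup0$. Let $v$ be the conditional variance of $\varphi$ under $F$. The conditional mean under $F+G_\eta$ is $\bar\varphi+\sq(\cdot/\eta)v$, up to a bounded error which tends to zero in $L^1(\mu_j)$. Since $\mu_j$ is absolutely continuous, $\mathcal V(F+G_\eta)\to\mathcal V(F)-\int v^2d\mu_j$. Jensen's inequality gives \eqref{gain}.

Let $U\subset\overline{\mathcal F}$ be nonempty and open, and let $c=\inf_{U\cap\mathcal F}\mathcal V$. By \eqref{gain}, $c\le c-c^2$, so $c=0$. Thus $\{\mathcal V=0\}$ is a dense $G_\delta$ set. Intersect these sets over $j\in J$ and over the finitely many rescaled coordinate functions $\varphi$. We obtain $\Gamma\in\overline{\mathcal F}$ under which $(\omega,\xi)$ is a function of $\omega_j$ for each $j\in J$. For $i\notin J$, the label is then a function of the path which is uniformly distributed given $\omega_i$. So the conditional law of the path has no atoms. The law of $\omega$ under $\Gamma$ is the required measure. \qed
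\medskip

\noindent{\bf Proof of Theorem \ref{T:rev}.} a) Take $\Theta=\pi$ and $\phi_i(x)=b_ix^2/2$. By \eqref{inc} and \eqref{Jac} with $u_i=\sin\theta_i$, every path $\ell(z)$ is minimal. Since $\ell_N=-\ell_0$, the plan $\ell_\sharp\beta$ is optimal. Its conditional laws are images of arcsine laws on chords, and so are non-atomic. Its first $N$ coordinates form a sheet. Lemma \ref{L:pur} with $J=I=\{0,\dots,N-1\}$ gives an admissible plan on the same paths which is of Monge form at all times.

b) Let $h_m\ge T/2$, and relabel $-\omega_m,\dots,-\omega_N=\omega_0,\dots,\omega_{m-1}$ as $y_0,\dots,y_{N-1}$. By the Cauchy--Schwarz inequality, the cost of a path is at least
\[
\frac{(y_0-y_{N-1})^2}{T-h_m}+\frac{(y_0+y_{N-1})^2}{h_m}\ge\frac{2(y_0^2+y_{N-1}^2)}{h_m}.
\]
The integral of the right side is fixed by the marginals, and constant $y$ gives equality. So equality holds almost everywhere for any optimizer. This makes each $y_j$, $0<j<N-1$, a fixed proper convex combination of $y_0$ and $y_{N-1}$. All $y_j$ have the same $L^2$ norm, so they coincide. \qed

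\section{Forced mass splitting on every time grid}

\begin{theorem}\label{T:main}
Let $\Omega=[-1,1]$, let $t_0<\dots<t_N$ be any time grid with $N\ge3$, and let $\varepsilon>0$. There is an invertible measure-preserving map $g_*$, with $|g_*(x)+x|\le\varepsilon$ almost everywhere, for which \eqref{P} has exactly one optimizer $\gamma$. It has the following properties.\\
{\rm a)} For $i\in\{0,N\}$ and every $n\ge1$, there is an interval of positive length on which $\gamma_{i,x}$ is uniformly distributed on exactly $n$ paths.\\
{\rm b)} For $0<i<N$ and almost every $x\in\Omega$, the non-atomic part of $\gamma_{i,x}$ has mass at least $\frac12$.\\
In particular, $\gamma$ is everywhere mass-splitting, and there is no time over which it is concentrated on finitely many graphs.
\end{theorem}

The conclusions carry over to any cylinder $[-1,1]\times\Omega'\subset\R^d$, with endpoint map $(x,x')\mapsto(g_*(x),x')$ and with slabs in place of intervals. Indeed, the cost is the sum of the costs of the two components, so an optimizer keeps $x'$ fixed. Conditioned on almost every $x'$, it is then admissible and optimal for \eqref{P}, and hence equals $\gamma$.

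To prove the theorem we start from a harmonic flow which stops just short of the reversal, so that all its paths are strictly minimal. We modify its pressure near one point at each of the times $t_1$ and $t_{N-1}$. Paths which pass near both points are then no longer unique, and we place a rigid splitting measure on them. The main task is to restore incompressibility exactly, using only strictly minimal paths. We work at unit scale and shrink the modification at the end.
\medskip

\noindent{\bf Proof of Theorem \ref{T:main}.} \textit{Step 1: quadratic forms.} Choose $\Theta\in(0,\pi)$ with $2\cos(\Theta/2)<\varepsilon$, and apply Lemma \ref{L:ang}. The forms $\ell_0,\dots,\ell_N$ are pairwise independent. Put $b=b_1$ and $b'=b_{N-1}$. Let $Q_{s,s'}(d)$ be the left side of \eqref{Jac} with coefficients $s_1=s$, $s_{N-1}=s'$, and $s_i=b_i$ otherwise.

Apply \eqref{Jac} with $u_i=\sin\theta_i$ for $0<i<N$. The form $Q_{b,b'}$ equals its right side plus $d_{N-1}^2\sin\Theta/(2h_N\sin\theta_{N-1})$. Hence $Q_{b,b'}$ is positive definite.

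Now define $\zeta\in\R^2$ by $\ell_1(\zeta)=h_1$ and $\ell_{N-1}(\zeta)=h_N$. This is possible because $N\ge3$. From here on,
\[
u_0=u_N=0,\quad u_i=\ell_i(\zeta)\ \ (0<i<N),\qquad a=\frac{u_2}{h_2u_1},\quad a'=\frac{u_{N-2}}{h_{N-1}u_{N-1}}.
\]
For $0<i<N$ we have $u_i>0$, since $e_i$ lies in the cone spanned by $e_1$ and $e_{N-1}$. By \eqref{Jac}, $Q_{a,a'}$ is positive semidefinite with kernel $\R u$.

As $Q_{b,b'}(u)>0$, we have $b>a$ or $b'>a'$. Reversing time exchanges these cases and, with $g_*$ replaced by its inverse, leaves the theorem unchanged. So we assume $b>a$. Then $Q_{b,a'}$ is positive definite too. We can therefore fix
\[
b_-<\min(a',b'),\qquad b_+>\max(a',b')
\]
such that $Q_{b,b_-}$ is positive definite. The form $Q_{a,b_+}$ is positive definite as well. Finally, fix $M>0$ such that
\begin{equation}\label{M}
Q_{b,b_-}(d)>(b-a)(1+|d_1|)\qquad\text{whenever }|d|\ge M.
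\end{equation}

\textit{Step 2: the pressure.} Keep $\phi_i(y)=b_iy^2/2$ for $1<i<N-1$, and set
\[
\phi_1(y)=\tfrac12by^2+\tfrac12(b-a)(1-y^2)_+ .
\]
Let $R>1$ be a parameter, to be fixed in Step 4. Let $\phi_{N-1}$ be a primitive of the odd function given by
\[
\phi_{N-1}'(y)=\begin{cases}a'y,&0\le y<1,\\ b_+y,&1\le y\le R,\\ \max\{b_+R+b_-(y-R),\,b'y\},&y\ge R.\end{cases}
\]
The functions $\kappa(y)=h_1(\phi_1'(y)-by)$ and $\tilde\kappa(y)=h_N(\phi_{N-1}'(y)-b'y)$ are odd and bounded. The first vanishes for $|y|>1$, and the second for $|y|\ge R'$ with some $R'>R$. Whenever $|\ell_1(z)|\neq1$ and $|\ell_{N-1}(z)|\ne1$, the path
\[
E(z)=\bigl(\ell_0+\kappa(\ell_1),\ \ell_1,\dots,\ell_{N-1},\ \ell_N+\tilde\kappa(\ell_{N-1})\bigr)(z)
\]
solves \eqref{EL}. We will use two sets of such points $z$:
\begin{align*}
\mathcal A&=\{|\ell_1|<1,\ |\ell_{N-1}|<1\},\\
\mathcal B&=\{|\ell_1|>1,\ |\ell_{N-1}|\ne1\}\ \cup\ \{|\ell_1|<1,\ 1<|\ell_{N-1}|\le R-M\}.
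\end{align*}

\begin{lemma}\label{L:min}
Suppose $R>M+1$.\\
{\rm a)} For $z\in\mathcal B$ the path $E(z)$ is strictly minimal. For $z\in\mathcal A$ it is minimal, and all minimal paths with the same endpoints lie in $E(z)+\R u$.\\
{\rm b)} On $\mathcal A$, the map $E$ agrees with a linear map $L$ satisfying $L(\zeta)=u$ and $L_N=-L_0\ne0$.\\
{\rm c)} The set $\mathcal B$ is a finite union of pieces on which $E$ is affine and any two components of $E$ are independent.
\end{lemma}

\noindent{\bf Proof.} a) We use \eqref{inc}. The function $\phi_{N-1}'(y)-b_-y$ is nondecreasing, so $D_{N-1}\ge b_-d_{N-1}^2/2$. If $|\ell_1|>1$, the formula for $\phi_1$ gives $D_1\ge bd_1^2/2$. The increment of $H$ is then at least $Q_{b,b_-}(d)$, which proves strict minimality.

Now let $|\ell_1|<1$ and $|\ell_{N-1}|\le R-M$. Then $D_1\ge bd_1^2/2-(b-a)(1+|d_1|)$. By \eqref{M} the increment is positive for $|d|\ge M$. For $|d|<M$, we use that $\phi_1'(y)-ay$ is nondecreasing on $\R$ and that $\phi_{N-1}'(y)-a'y$ is nondecreasing on $[-R,R]$. This gives
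\[
D_1\ge ad_1^2/2,\qquad D_{N-1}\ge a'd_{N-1}^2/2 .
\]
The increment is thus at least $Q_{a,a'}(d)\ge0$, and it can vanish only for $d\in\R u$. If $|\ell_{N-1}|>1$ and $d_{N-1}\ne0$, the second inequality is strict. So for $z\in\mathcal B$ the increment vanishes only at $d=0$.

b) On $\mathcal A$ the map $E$ is linear, and $L_0=\ell_0+h_1(a-b)\ell_1\neq0$. Both $L(z)$ and $u$ solve the linear recursion with coefficients $a,b_2,\dots,b_{N-2},a'$. Since $L(\zeta)$ and $u$ agree at the interior times, they are equal. Multiply the recursion for $L$ by $u_i$ and the one for $u$ by $L_i$, subtract, and sum over $i$. What remains is $0=u_1L_0/h_1+u_{N-1}L_N/h_N=L_0+L_N$.

c) Cut $\mathcal B$ along the break points of $\phi_1'$ and $\phi_{N-1}'$. On each piece, the slopes $(s,s')$ of these functions are $(a,b_+)$, or satisfy $s=b$ and $s'\ge b_-$. So $Q_{s,s'}$ is positive definite. A vector $d$ in the range of the injective linear part of $E$ solves the linear recursion with these slopes. Suppose $d_i=d_j=0$ with $i<j$. Set all entries outside $[i,j]$ to zero. By the recursion, $Q_{s,s'}$ vanishes on the resulting vector. Hence $d_i=d_{i+1}=0$, and therefore $d=0$. \qed
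\medskip

\textit{Step 3: a rigid splitting measure.} We place parallel segments in $\mathcal A$. The idea of fixing such segments by separated supports and second moments is due to Gerolin, Kausamo and Rajala \cite{GKR19}, who used two of them.

Choose $w\in\R^2$ with $L_0(w)=1$. After adding a multiple of $\zeta$, we have $\ell_i(w)\ge2$ for $0<i<N$. In the coordinates $z=xw+v\zeta$,
\[
L_0=x,\qquad \ell_i=\ell_i(w)(x+c_iv)\quad(0<i<N),
\]
where the $c_i=u_i/\ell_i(w)$ are positive and distinct. Fix $r>0$ with $r\ell_i(w)<1$ for these $i$. For $n\ge1$ choose $v_n>0$ and a closed interval $A_n$ such that
\[
A_n+[0,nv_n\max c_i]\subset(2^{-n}r,2^{1-n}r),\qquad 0<|A_n|<\tfrac12v_n\min c_i .
\]
Put $A=\bigcup A_n$ and, in the coordinates $(x,v)$,
\[
\sigma=\sum_{n\ge1}\frac1n\sum_{k=1}^n\mathbf 1_{A_n}(x)\,dx\otimes\delta_{kv_n}.
\]
This measure has compact support in $\mathcal A$. Its images under $L_0$ and $L_N$ have densities $\mathbf 1_A$ and $\mathbf 1_{-A}$. For each $0<i<N$ the intervals $A_n+c_ikv_n$ are pairwise disjoint, so $\ell_{i\sharp}\sigma$ has density at most $\frac12$.

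\begin{lemma}\label{L:rigid}
If a measure $\tau\ge0$ on $\R^2$ has the same images as $\sigma$ under $L_0$, $\ell_1$ and $\ell_2$, then $\tau=\sigma$.
\end{lemma}

\noindent{\bf Proof.} Say $c_1<c_2$. Write $Y=x+c_1v$ and $Z=x+c_2v$, so that $Y=\vartheta x+(1-\vartheta)Z$ with $0<\vartheta<1$. For $t=2^{-n}r$, consider
\[
\vartheta(x-t)_++(1-\vartheta)(Z-t)_+-(Y-t)_+ .
\]
This function is nonnegative, and it is positive when $t$ lies strictly between $x$ and $Z$. Its integral vanishes for $\sigma$, hence for $\tau$. So, $\tau$-almost everywhere, there is a single $n$ such that $x\in A_n$, $Y\in A_n+c_1kv_n$ and $Z\in A_n+c_2k'v_n$. Both $kv_n$ and $k'v_n$ are at distance less than $v_n/2$ from $v$, so $k=k'$.

The pair $(n,k)$ can thus be read off from either $Y$ or $Z$. In the identity
\[
\vartheta x^2+(1-\vartheta)(Z-c_2kv_n)^2-(Y-c_1kv_n)^2=\vartheta(1-\vartheta)c_2^2(v-kv_n)^2,
\]
the left side therefore has the same integral for $\tau$ as for $\sigma$, namely zero. So $\tau$ is concentrated on the segments of $\sigma$. On their union $Y$ is injective, which gives $\tau=\sigma$. \qed
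\medskip

\textit{Step 4: filling the zones of modified pressure.} We now add mass in $\mathcal B$ until the intervals $(-1,1)$ at time $t_1$ and $(-R',R')$ at time $t_{N-1}$ are full. All further mass will move along harmonic paths $\ell(z)$. Marginals of harmonic flows obey polynomial moment identities, so we must arrange that $\kappa$ and $\tilde\kappa$ do not disturb these.

\begin{lemma}\label{L:fill}
Let $J$ be a bounded interval and $\kappa$ a bounded Borel function with $\int_J\kappa=0$. Let $\rho\ge0$ be a measure on $J\times\R$ with bounded support and first marginal $m(y)dy$, where $m\le\frac12$. For every $\Lambda\ge1$ there is a density $0\le q\le1/\Lambda$ on $J\times[\Lambda,\infty)$, with bounded support, such that $\rho+q$ has first marginal $dy$ and
\[
\int\bigl[P(s+\kappa(y))-P(s)\bigr]\,d(\rho+q)(y,s)=0
\]
for all polynomials $P$ of degree at most $N-1$.
\end{lemma}

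\noindent{\bf Proof.} First add the density $(\frac12-m(y))\Lambda^{-1}\mathbf 1_{[\Lambda,2\Lambda]}(s)$. The result has the form $\frac12dy\,\rho_y(ds)$, with probability measures $\rho_y$ on a common bounded set. For $\Lambda'>2\Lambda$ and polynomials $p$ of degree at most $N-2$, put
\[
(U_yp)(t)=\int_0^1p\bigl(t+\xi\kappa(y)/\Lambda'\bigr)\,d\xi .
\]
The operator $U_y$ is invertible and tends to the identity as $\Lambda'\to\infty$, uniformly in $y$. So there is a unique polynomial $\chi_y$ of degree at most $N-2$ such that, for all $p$,
\[
\int_1^2(U_yp)\chi_y\,dt+\int(U_yp)(s/\Lambda')\,d\rho_y(s)=\int_1^2p\,dt+p(0).
\]
It depends measurably on $y$, and $\chi_y\to1$ on $[1,2]$, uniformly in $y$. Taking $p=1$ gives $\int_1^2\chi_y=1$. Fix $\Lambda'$ so large that $0\le\chi_y\le2$, and add the density $\chi_y(s/\Lambda')/(2\Lambda')$ on $[\Lambda',2\Lambda']$. Let $q$ be the sum of the two added densities.

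Given $P$, take $p(t)=P'(\Lambda't)$. Then $P(s+\kappa(y))-P(s)=\kappa(y)(U_yp)(s/\Lambda')$. The integral in the lemma is therefore a constant times $\int_J\kappa=0$. \qed
\medskip

Apply the lemma first with $(y,s)=(\ell_1,\ell_0)$, $J=(-1,1)$ and $\rho=\sigma$. Call the added measure $\nu_1$. For the moment, define $E$ with $R=\infty$. If $\Lambda$ is large, then $|\ell_{N-1}|>1$ on $J\times[\Lambda,\infty)$ and $E$ is linear there. By Lemma \ref{L:min} c), each $E_i$ with $i\ne1$ has nonzero derivative in $s$. So $E_{i\sharp}\nu_1$ has density $O(1/\Lambda)$, and its support recedes to infinity as $\Lambda$ grows. Fix $\Lambda$ so that these densities are at most $\frac12$ and their supports miss those of the $E_{i\sharp}\sigma$. Now fix
\[
R=M+\sup\{|\ell_{N-1}(z)|:z\in\supp\nu_1\}.
\]
This does not change $E$ on $\sigma+\nu_1$, and $\nu_1$ is concentrated on $\mathcal B$.

Apply the lemma again with $(y,s)=(\ell_{N-1},\ell_N)$, $J=(-R',R')$, the function $\tilde\kappa$, and $\rho=\sigma+\nu_1$. Call the added measure $\nu_2$. If the new $\Lambda$ is large, $\nu_2$ lies in $\{|\ell_1|>1\}$. There $E_i=\ell_i$ for $i<N$ and $E_N=s+\tilde\kappa(y)$. As before, we can arrange that for $i\ne N-1$ the measure $E_{i\sharp}\nu_2$ has density at most $1$ and support disjoint from that of $E_{i\sharp}(\sigma+\nu_1)$.

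The densities $m_i$ of $E_{i\sharp}(\sigma+\nu_1+\nu_2)$ are now compactly supported, and
\begin{equation}\label{full}
0\le m_i\le1,\qquad m_1=1\text{ on }(-1,1),\qquad m_{N-1}=1\text{ on }(-R',R').
\end{equation}
Let $\mathcal R$ be the space of tuples $(P_0,\dots,P_N)$ of polynomials of degree at most $N-1$ with $\sum_iP_i(\ell_i)\equiv0$. By the two applications of Lemma \ref{L:fill}, and since $E_0=\ell_0$ on $\nu_2$, the functions $P_i(E_i)$ and $P_i(\ell_i)$ have the same integral against $\sigma+\nu_1+\nu_2$. Hence
\begin{equation}\label{mom}
\sum_{i=0}^N\int P_i\,m_i\,dx=0\qquad\text{for all }(P_i)\in\mathcal R .
\end{equation}

\textit{Step 5: completion to an incompressible flow.} Fix a point $z_*$ in the open unit disc with $\ell_j(z_*)\ne\ell_j(\pm e_i)$ for all $i,j$. For marginals concentrated near $\ell(z_*)$, condition \eqref{mom} turns out to be the only obstruction.

\begin{lemma}\label{L:comp}
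The following holds for all sufficiently small $\delta_0>0$. Suppose the functions $0\le m_i\le1$ satisfy \eqref{mom} and vanish outside $I_i=[\ell_i(z_*)-\delta_0,\ell_i(z_*)+\delta_0]$. Then there is an integrable $F\ge0$ on the unit disc such that $\ell_{i\sharp}F=(1-m_i)\lambda$ for $0\le i\le N$.
\end{lemma}

\noindent{\bf Proof.} The closed chords $\{\ell_j=\ell_j(z_*)\}$ avoid all the points $\pm e_i$. So we can fix $\varrho<1$ such that, for small $\delta_0$, the strips $\{|z|\le1,\ \ell_j\in I_j\}$ lie in
\[
K=\{|z|\le1:\ |\ell_i(z)|\le\varrho\text{ for all }i\}.
\]
Write $X_iG$ for the density of $\ell_{i\sharp}G$, that is, the integral of $G$ along the lines $\ell_i={\rm const}$. Put $W_i=\prod_{j\ne i}(1-m_j(\ell_j))$. We seek $F$ in the form
\[
F=\prod_{j}\bigl(1-m_j(\ell_j)\bigr)\Bigl(\beta+\mathbf 1_K\sum_j\psi_j(\ell_j)\Bigr),\qquad\psi\in L^\infty(-\varrho,\varrho)^{N+1}.
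\]
On $(-1,1)$ we have $X_iF=(1-m_i)(1-\eta_i+(B\psi)_i)$, where
\[
\eta_i=X_i\bigl((1-W_i)\beta\bigr),\qquad(B\psi)_i=X_i\Bigl(W_i\mathbf 1_K\sum_j\psi_j(\ell_j)\Bigr).
\]
Both functions vanish outside $[-\varrho,\varrho]$. On a line $\ell_i=s$, the factor $W_i$ differs from $1$ only on $N$ intervals of length $O(\delta_0)$. For $|s|\le\varrho$, the density $\beta$ on this line is an arcsine density on a chord whose length is bounded below. Thus
\[
\|\eta\|_\infty=O(\sqrt{\delta_0}),\qquad\|B-B_0\|_{L^\infty\to L^\infty}=O(\delta_0),
\]
where $B_0$ is defined like $B$ with $W_i=1$. These bounds are uniform in the $m_i$.

The diagonal entries of $B_0$ are multiplications by $X_i\mathbf 1_K$. This function is concave on $[-\varrho,\varrho]$. It is positive at both ends, because $\pm\varrho e_i$ satisfies all the other constraints defining $K$ strictly. Hence it is bounded below by a positive constant. The off-diagonal entries are integral operators with bounded kernels. On $L^2$, the operator $B_0$ is therefore a compact perturbation of an invertible one. It is self-adjoint, with
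\[
\langle B_0\psi,\psi\rangle=\int_K\Bigl(\sum_j\psi_j(\ell_j)\Bigr)^2dz .
\]
Its kernel is $\mathcal R$. Indeed, suppose $\sum_j\psi_j(\ell_j)=0$ on $K$. Differentiate, in the sense of distributions, once along $\ker\ell_j$ for each $j\ne i$. This yields $\psi_i^{(N)}=0$ on $(-\varrho,\varrho)$.

Let $\Pi$ be the orthogonal projection onto $\mathcal R$. By the Fredholm alternative, $B_0+\Pi$ is invertible on $L^2$. It is also invertible on $L^\infty$, since $\Pi$ and the off-diagonal entries map $L^2$ boundedly into $L^\infty$. For small $\delta_0$ we can thus solve $(B+\Pi)\psi=\eta$ with $\|\psi\|_\infty=O(\sqrt{\delta_0})$. Then $F\ge0$, because $\beta\ge1/\pi$. With $(P_i)=\Pi\psi$ we have
\[
X_iF=(1-m_i)\bigl(1-\mathbf 1_{[-\varrho,\varrho]}P_i\bigr).
\]
Multiply by $P_i$, integrate, and sum over $i$. The left side gives $\int\sum_iP_i(\ell_i)F=0$. Likewise $\sum_i\int P_i\,d\lambda=\int\sum_iP_i(\ell_i)\beta=0$. By \eqref{mom} we are left with
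\[
\sum_i\int_{-\varrho}^\varrho(1-m_i)P_i^2\,dx=0 .
\]
Each $P_i$ vanishes on $[-\varrho,\varrho]\setminus I_i$, and hence identically. \qed
\medskip

The space $\mathcal R$ is invariant under the substitution $z\mapsto z_*+\delta z$. So for small $\delta>0$ the lemma applies to the rescaled densities $m_i((x-\ell_i(z_*))/\delta)$ from Step 4. Let $F$ be the resulting function, and put
\[
\nu_3=\delta F(z_*+\delta z)\,dz,\qquad\nu=\nu_1+\nu_2+\nu_3 .
\]
Then $\ell_{i\sharp}\nu_3$ has density $1-m_i$ on $\Omega_i=(\Omega-\ell_i(z_*))/\delta$. By \eqref{full}, $\nu_3$ gives no mass to $\{|\ell_1|<1\}$ or to $\{|\ell_{N-1}|<R'\}$, so $E=\ell$ holds $\nu_3$-almost everywhere. Consequently the $i$-th marginal of $E_\sharp(\sigma+\nu)$ is Lebesgue measure on $\Omega_i$. The measure $\nu$ is absolutely continuous, compactly supported, and concentrated on $\mathcal B$.
\medskip

\textit{Step 6: the endpoint map.} By Lemma \ref{L:min} c), $E_\sharp\nu$ is a finite sum of sheets. Let $\gamma'$ be the measure obtained from it by Lemma \ref{L:pur} with $J=\{0,N\}$. The coordinates $\omega_1,\omega_{N-1}$ determine $z$ continuously, and $E$ is continuous where $|\ell_1|,|\ell_{N-1}|\neq1$. So each path in $\supp E_\sharp\nu$ with $|\omega_1|,|\omega_{N-1}|\ne1$ belongs to $E(\mathcal B)$. As its marginals are absolutely continuous, $\gamma'$ is concentrated on strictly minimal paths.

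The initial marginals of $L_\sharp\sigma$ and $\gamma'$ are Lebesgue measure on $A$ and on $\Omega_0\setminus A$. Their final marginals are Lebesgue measure on $-A$ and on $\Omega_N\setminus(-A)$. Under either measure, each endpoint is a function of the other. Define
\[
\Psi(\omega)=\ell(z_*)+\delta\omega,\qquad\gamma=\delta\,\Psi_\sharp(L_\sharp\sigma+\gamma').
\]
All marginals of $\gamma$ equal $\lambda$, and its endpoint law is $(id,g_*)_\sharp\lambda$ for an invertible measure-preserving map $g_*$.

We have $\Psi(E(z))=\ell(z_*+\delta z)+O(\delta)$, since $\kappa$ and $\tilde\kappa$ are bounded and independent of $\delta$. For small $\delta$, we also have $|z_*+\delta z|\le1$ on $\supp(\sigma+\nu)$. Hence on $\supp\gamma$,
\[
|\omega_0+\omega_N|\le|e_0+e_N|+O(\delta)=2\cos(\Theta/2)+O(\delta).
\]
We fix $\delta$ so that this is at most $\varepsilon$.

Property a) holds on the intervals $\ell_0(z_*)+\delta A_n$ and $\ell_N(z_*)-\delta A_n$. At an intermediate time, $L_\sharp\sigma$ supplies at most half of the density, and $\gamma'$ has non-atomic conditional laws. This proves b).
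\medskip

\textit{Step 7: optimality and uniqueness.} Let $\hat H$ be the functional built from
\[
\hat\phi_i(x)=\delta^2\phi_i\bigl((x-\ell_i(z_*))/\delta\bigr)+b_i\ell_i(z_*)x .
\]
By \eqref{harm}, the difference $\hat H(\Psi(\omega))-\delta^2H(\omega)$ depends only on $\omega_0$ and $\omega_N$. So $\Psi$ identifies the minimal paths of $H$ with those of $\hat H$. By Lemmas \ref{L:cal} and \ref{L:min}, $\gamma$ is optimal.

Write any optimizer as $\delta\Psi_\sharp\tilde\gamma$. Then $\tilde\gamma$ is concentrated on minimal paths, and it has the same marginals and endpoint law as $L_\sharp\sigma+\gamma'$. On $\{\omega_0\notin A\}$ it equals $\gamma'$, by strict minimality. On $\{\omega_0\in A\}$, Lemma \ref{L:min} shows that its paths have the form $L(z)+tu=L(z+t\zeta)$. This part is thus $L_\sharp\tau$ for some measure $\tau\ge0$ on $\R^2$. Subtracting the marginals of $\gamma'$, we see that $L_\sharp\tau$ and $L_\sharp\sigma$ have the same marginals. Lemma \ref{L:rigid} gives $\tau=\sigma$, which finishes the proof. \qed

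\section{When can the fluid avoid splitting?}

Both constructions of forced splitting use at least three steps and reverse the orientation of part of the fluid. On an interval, neither feature can simply be dropped.

\begin{proposition}
Let $\Omega$ be an interval.\\
{\rm a)} If $N=2$, then for every $g_*$ some optimizer is of Monge form at $t_0$.\\
{\rm b)} Let $N\ge2$, and suppose $g_*$ is $C^1$ with $g_*'>0$ on an open set of full measure. Then the optimizer is unique and of Monge form at $t_0$.
\end{proposition}

\noindent{\bf Proof.} a) We have to maximize $\int k(\omega_0)\omega_1\,d\gamma$, where $k(x)=x/h_1+g_*(x)/h_2$. By Ryff's theorem \cite{Ry70}, $k=k^*\circ S$ with $k^*$ nondecreasing and $S:\Omega\to\Omega$ measure-preserving. The rearrangement inequality shows that $\omega_1=S(\omega_0)$ is optimal.

b) We use submodularity, in the spirit of \cite{Ca03}. Apply Kantorovich duality \cite{Ke84} with $(\omega_0,\omega_N)$ as a single variable. It gives Lipschitz functions $\phi_i$ on $\Omega$ such that every optimizer is concentrated on paths minimizing $H$ within $\Omega^{N+1}$ for their endpoints. The minimal value $\underline H(x)$ for the endpoints $x,g_*(x)$ is locally Lipschitz where $g_*$ is $C^1$. Where it is also differentiable, every minimizing path satisfies
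\[
-\underline H'(x)=\omega_1/h_1+g_*'(x)\,\omega_{N-1}/h_N .
\]
The coordinatewise maximum and minimum of two minimizing paths $\omega,\omega'$ are again minimizing, since $H(\omega\vee\omega')+H(\omega\wedge\omega')\le H(\omega)+H(\omega')$. Subtracting their equations gives
\[
|\omega_1-\omega_1'|/h_1+g_*'(x)\,|\omega_{N-1}-\omega_{N-1}'|/h_N=0 .
\]
So $x$ determines $\omega_1$. Under any optimizer, almost every path meets only interior points of differentiability of the $\phi_i$. Equation \eqref{EL} then determines the rest of the path. \qed
\medskip

Theorem \ref{T:main} shows that Brenier's relaxation is needed for existence on every grid with three or more steps, and that no fixed number of paths per particle can replace it. The endpoint map in that theorem is only known to be measurable, and the particles which split at $t_0$ form a small set of positive measure. We have not determined whether finitely many isometric pieces suffice on every grid, as they do in Proposition \ref{P:ex}, or whether almost every particle can be forced to split at $t_0$.

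\end{document}
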